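\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\newtheorem{prop}{Proposition}
\newtheorem{Lemma}{Lemma}
\newtheorem{defi}{Definition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\eps}{\varepsilon}
\newcommand{\nt}{\langle t\rangle}
\newcommand{\la}{\mathsf{a}}
\newcommand{\lb}{\mathsf{b}}
\DeclareMathOperator{\tr}{tr}

\title{Jarzynski Reweighting and Finitary Coding of Markov Chains:\\ Classification of Transition Kernels up to Finite Expected Code Length}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Two mixing finite-state Markov chains of equal entropy can be recoded into each other by a map that reads finitely many input symbols per output symbol. Requiring this number to have finite mean creates further obstructions: the beta function $\beta$, the ratio group $\Delta$ and the coset $c\Delta$. Whether these invariants are complete is a question that goes back to work of Parry, Krieger and Schmidt from 1979--1984. In this work we prove that they are. When the invariants agree, we construct an isomorphism with magic words in both directions, so its code lengths even have exponential tails. The invariants describe the Jarzynski weight of a kernel, and the proof uses exponential tilting of the kernel. We cancel the discrepancy between the two chains by a pair of positive auxiliary series, estimate these series under all escorted kernels at once, and realize them as families of markers.
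\end{abstract}

\section{Introduction}
A transition kernel defines a stationary process, and a basic task of ergodic theory is to decide when two kernels define the same process up to a change of coordinates. For mixing finite-state chains, entropy decides whether a measurable isomorphism exists \cite{FO}. It also decides whether there is a \emph{finitary} one, for which each output symbol is determined by a finite random window of the input \cite{KS}. Parry \cite{Parry} discovered that entropy no longer suffices when the window must have finite expected length. Krieger \cite{Krieger}, Parry and Schmidt \cite{PS} and Schmidt \cite{Schmidt} then showed that such codes preserve a group $\Delta$, a coset $c\Delta$, and Tuncel's beta function \cite{Tuncel}. This left the following problem, which is the subject of \cite{MT} and appears in Boyle's collection \cite{Boyle}:
\begin{quote}
If two mixing Markov chains have the same $\beta$, $\Delta$ and $c\Delta$, are they finitarily isomorphic with finite expected code lengths?
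\end{quote}

Two approaches have been pursued. The first looks for a common bounded-to-one extension. It succeeds for measures of maximal entropy \cite{AM}, but in general it meets additional invariants attached to the faces of the weight-per-symbol polytope \cite{MarT}. The second cuts both processes at markers and matches pieces of equal length and equal probability. The difficulty is that \emph{every} piece must be matched, including extremely atypical ones. Limit theorems for the given kernel are too coarse to count those.

Our method has a parallel in Carbone's analysis of Jarzynski reweighting \cite{Carbone}. There the transition kernel is a free parameter: a path weight makes the result exact for any kernel, an escorted kernel makes the weight trivial, and the error of an imperfect kernel can be corrected exactly. We apply exponential tilting to the counting of paths. Each class of paths, however atypical, is counted under a kernel that escorts the chain to that class. The essential estimate is that the cost of correcting one chain into the other grows only polynomially as the kernel degenerates. A loss of this size can be recovered by adding a bounded number of steps to each path.

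\paragraph{Main contributions.}
\begin{itemize}[leftmargin=0.2in]
\item Completeness: $\beta$, $\Delta$ and $c\Delta$ classify mixing finite-state Markov chains up to finitary isomorphism with finite expected code lengths, with no additional hypothesis (Proposition~\ref{prop:main}).
\item Magic words: the isomorphism and its inverse can be chosen to have magic words. In particular, finite expected code lengths can always be improved to exponential tails.
\item Prescribed work: under the corresponding joint invariants, the code can also be made to preserve a given Jarzynski weight up to a boundary term (Proposition~\ref{prop:work}).
\end{itemize}

\paragraph{Related works.}
The closest result known to us is that of Mouat and Tuncel \cite{MT}. They construct an isomorphism with finite expected code lengths under an additional condition, and leave open whether the three invariants imply it. G\'omez \cite{Gomez} characterizes magic word isomorphism through positive operations on matrices of power series. The case of trivial $\Delta$ follows from Adler and Marcus \cite{AM}. Boyle, Buzzi and G\'omez \cite{BBG} extend that case to countable state spaces by comparing loop systems and discarding excess periodic orbits. Our use of excess orbits comes from their work, which involves no constraint on weights.

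Multivariate transfer matrices and the counting of orbits by weight were developed for this subject by Marcus and Tuncel \cite{MarT0,MarT}. Coding between markers goes back to Keane and Smorodinsky \cite{KS}, and generating functions for non-overlapping words are treated in \cite{GO}.

On the probabilistic side, the Jarzynski equality is from \cite{Jar} and escorted dynamics from \cite{VJ}. Their use in learning is developed in \cite{CHCV,Carbone}. On a finite graph the escorted kernel is the classical exponential tilt \cite{Miller}, and the perturbation method of Lemma~\ref{lem:trace} is Nagaev's \cite{Nagaev}. The new steps are the uniform bound of Proposition~\ref{prop:corr} and its conversion into markers in Proposition~\ref{prop:markers}.

\section{Markov Chains and Finitary Codes}

\paragraph{Setup, notations, and assumptions.}
Let $G=(\cV,\cE)$ be a finite directed graph, with parallel edges and self-loops allowed. A \emph{kernel} is a function $P:\cE\to(0,1]$ that sums to one over the edges leaving each vertex. We assume that the chain is mixing, that is, $G$ is strongly connected and aperiodic. Its stationary law on bi-infinite paths is $\mu_P$.

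A finite path $\gamma$ has length $|\gamma|$ and probability $P(\gamma)$, the product over its edges. Closed paths have a marked starting point. We fix a base vertex $o$, and a \emph{loop} is a closed path starting at $o$, possibly empty. Objects attached to a second chain $(G',P')$ carry a prime.

\begin{defi}
An isomorphism $\phi$ from $\mu_P$ to $\mu_{P'}$ is a measure-preserving bijection between invariant sets of full measure that commutes with the shift. Its code length $\ell_\phi(x)$ is the least $n$ such that $\phi(\cdot)_0$ is almost surely constant on the cylinder given by $x_{-n},\dots,x_n$.

A path $W$ is a magic word for $\phi$ if $\phi$ is defined at every $x$ in which $W$ occurs infinitely often in both directions and if, whenever $WuW$ occurs in $x$, the restriction of $\phi(x)$ to the positions of $Wu$ depends only on $u$.
\end{defi}

\paragraph{The invariants.}
For $s\in\R$, let $\beta_P(s)$ be the spectral radius of the matrix with entries $\sum_{e:i\to j}P(e)^s$. Let $\Lambda_P\subset\Z\times\R$ be the group generated by the pairs $(|\gamma|,\log P(\gamma))$ with $\gamma$ closed. The ratio group and its distinguished coset are
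\[
\Delta_P=\{e^y:(0,y)\in\Lambda_P\},\qquad c_P\Delta_P=\{e^y:(1,y)\in\Lambda_P\}.
\]
Together they carry the same information as $\Lambda_P$.

\begin{prop}[Krieger \cite{Krieger}; Parry and Schmidt \cite{PS}; Schmidt \cite{Schmidt}]\label{prop:nec}
If there is an isomorphism $\phi$ from $\mu_P$ to $\mu_{P'}$ with $\E\ell_\phi<\infty$ and $\E\ell_{\phi^{-1}}<\infty$, then $\beta_P=\beta_{P'}$, $\Delta_P=\Delta_{P'}$ and $c_P\Delta_P=c_{P'}\Delta_{P'}$.
\end{prop}

The graph $G$ has a single edge exactly when $\beta_P(0)=1$. We exclude this trivial case from now on.

\paragraph{Integer labels.}
Given labels $\omega:\cE\to\Z^d$ with $d\ge0$, let $\omega(\gamma)$ be their sum along $\gamma$, and put $\deg\gamma=(|\gamma|,\omega(\gamma))$.

\begin{defi}
A finite strongly connected labelled graph is admissible if it has more than one edge and the degrees of its closed paths generate $\Z^{1+d}$. Its pressure $p(t)$, $t\in\R^d$, is the logarithm of the spectral radius of $L(t)_{ij}=\sum_{e:i\to j}e^{t\cdot\omega(e)}$.
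\end{defi}

An admissible graph is aperiodic. Its pressure is real-analytic because the Perron eigenvalue is simple. The following reduction is standard (cf.\ \cite{PS,MarT}) and is proved in Appendix~\ref{app}.

\begin{Lemma}\label{lem:labels}
Suppose that $\beta_P=\beta_{P'}$ and $\Lambda_P=\Lambda_{P'}$. Then $G$ and $G'$ have admissible labellings in the same $\Z^d$ such that $p=p'$ on $\R^d$, and $P(\gamma)=P'(\gamma')$ whenever $\gamma,\gamma'$ are closed paths of equal degree.
\end{Lemma}

We record three elementary facts about an admissible graph.
\begin{enumerate}[label=(F\arabic*),leftmargin=0.45in]
\item The degrees of loops form a semigroup $\Sigma$ with $\Sigma-\Sigma=\Z^{1+d}$. Indeed, any closed path can be inserted into a loop that visits all vertices.
\item Every simple cycle visits a vertex with at least two outgoing edges. Every loop is uniquely a concatenation of first-return loops, which we call \emph{letters}. There are at least two letters, and we fix two of them, $\la\ne\lb$.
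\item For all large $k$, any two vertices are joined by a path of length $k$. Moreover, for each $l\le d$, from every vertex there are two paths of length $k$ with a common endpoint whose labels differ by the $l$-th unit vector. This follows from aperiodicity and (F1). We fix such a $k$.
\end{enumerate}
Throughout, $|t|$ is the $\ell^1$ norm and $\nt=1+|t|$. Positive constants $c,C$ may change from line to line, and never depend on $t$ or on a degree $(n,w)$.

\section{Preliminaries: Jarzynski reweighting}

Let $\pi$ be any kernel on $G$. Run it from a vertex $X_0$ along edges $e_1,e_2,\dots$, visiting $X_1,X_2,\dots$, and set $A_n=-\sum_{q\le n}\log\pi(e_q)$. For every set $\mathcal S$ of paths of length $n$ from $X_0$,
\begin{equation}\label{eq:jar}
\#\mathcal S=\E^{\pi}\big[\mathbf 1_{\mathcal S}\,e^{A_n}\big].
\end{equation}
This is the cancellation behind \cite[Proposition 1]{Carbone}, with the backward path measure replaced by counting measure. For $\pi=P$, the number $\beta_P(s)$ is the exponential growth factor of $\E[e^{(1-s)A_n}]$, and $\Lambda_P$ is generated by the values of $(n,-A_n)$ on closed paths. The invariants are thus statistics of the Jarzynski weight.

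Since the left side of \eqref{eq:jar} does not depend on $\pi$, we may adapt $\pi$ to $\mathcal S$.

\begin{defi}
Let $G$ be admissible, and let $e^{-U_t}$ be a right Perron eigenvector of $L(t)$. The escorted kernel with parameter $t$ is
\[
P_t(e)=\exp\big(t\cdot\omega(e)-p(t)+U_t(i)-U_t(j)\big),\qquad e:i\to j.
\]
\end{defi}

Under $P_t$, a path of degree $(n,w)$ has $A_n=np(t)-t\cdot w+U_t(X_n)-U_t(X_0)$. The weight is therefore constant on closed paths of a given degree:
\begin{equation}\label{eq:closed}
P_t(\gamma)=e^{t\cdot w-np(t)}\qquad\text{for $\gamma$ closed of degree }(n,w).
\end{equation}
Let $\nu_t$ be the stationary law of one edge under $P_t$. Differentiating the Perron eigenvalue gives
\begin{equation}\label{eq:flow}
\sum_e\nu_t(e)\,\omega(e)=\nabla p(t),\qquad H_t:=-\sum_e\nu_t(e)\log P_t(e)=p(t)-t\cdot\nabla p(t).
\end{equation}
We need to know how fast these kernels degenerate.

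\begin{Lemma}\label{lem:delta}
The quantity $\delta_t=\min_eP_t(e)$ satisfies $\delta_t\le1/2$ and $e^{-C\nt}\le\delta_t\le e^{-c\nt}$.
\end{Lemma}

\begin{proof}
We have $|p(t)|\le C\nt$. Since $P_t(e)\le1$, it follows that $U_t(i)-U_t(j)\le C\nt$ along every edge. By strong connectivity the same holds for all pairs $i,j$, which gives the lower bound.

Fact (F2) gives $\delta_t\le1/2$. The two paths in (F3) have probabilities in $[\delta_t^k,1]$ whose ratio is $e^{t_l}$. Hence $\delta_t^k\le e^{-|t_l|}$ for each $l$. These bounds together give $\delta_t\le e^{-c\nt}$.
\end{proof}

\section{Main results}

\begin{prop}[Classification]\label{prop:main}
For two mixing finite-state Markov chains, the following are equivalent.
\begin{enumerate}[label=(\alph*)]
\item $\beta_P=\beta_{P'}$, $\Delta_P=\Delta_{P'}$ and $c_P\Delta_P=c_{P'}\Delta_{P'}$.
\item There is an isomorphism $\phi$ such that $\phi$ and $\phi^{-1}$ have magic words.
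\item There is an isomorphism $\phi$ such that $\ell_\phi$ and $\ell_{\phi^{-1}}$ have exponential tails.
\item There is an isomorphism $\phi$ such that $\ell_\phi$ and $\ell_{\phi^{-1}}$ have finite expectation.
\end{enumerate}
\end{prop}

A fixed word occurs in both $[-n,-1]$ and $[1,n]$ except with exponentially small probability, so (b) implies (c). Clearly (c) implies (d), and (d) implies (a) by Proposition~\ref{prop:nec}. It remains to prove that (a) implies (b).

Fix labellings as in Lemma~\ref{lem:labels}, with common pressure $p$. The \emph{enumerator} of a set of paths is the formal series $\sum_\gamma z^{|\gamma|}x^{\omega(\gamma)}$ in $\Z[x_1^{\pm1},\dots,x_d^{\pm1}][[z]]$. The coefficient of $z^nx^w$ in a series $R$ is written $R(n,w)$. Let $Z,Z'$ be the enumerators of all loops of $G,G'$.

We first find small nonnegative series with $RZ=R'Z'$. We then show that $R$ and $R'$, multiplied by a common monomial, enumerate families of markers. Cutting at these markers gives the code.

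\subsection{Exact correction of the discrepancy}

In this subsection $M$ denotes a quantity $e^{C\nt}\ge2$, where $C$ depends only on the two labelled graphs and may increase from line to line. Let $T(n,w)$ be the number of closed paths of degree $(n,w)$.

\begin{Lemma}\label{lem:trace}
For all $t\in\R^d$ and $n\ge1$,
\[
\sum_w|T(n,w)-T'(n,w)|\,e^{t\cdot w-np(t)}\le Cn^de^{-n/M}.
\]
\end{Lemma}

\begin{proof}
Take $k$ as in (F3) for both graphs, and put $\delta=\min(\delta_t,\delta_t')$ and $\rho=\delta^k/(2k)$. For $\xi\in\mathbb C^d$ let
\[
Q_\xi(i,j)=\sum_{e:i\to j}P_t(e)\,e^{\xi\cdot\omega(e)}.
\]
This matrix is conjugate to $e^{-p(t)}L(t+\xi)$. We use the maximal absolute row sum as matrix norm, and we claim that
\begin{equation}\label{eq:fourier}
\big|\tr Q_{\mathrm i\theta}^n-\tr (Q'_{\mathrm i\theta})^n\big|\le Ce^{-n/M}\qquad\text{for all }\theta\in[-\pi,\pi]^d.
\end{equation}

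\emph{Small frequencies.} The matrix $Q_0$ is stochastic, and all entries of $Q_0^k$ are at least $\delta^k$. If $\Pi$ is its stationary projection, Doeblin's bound gives
\[
\|Q_0^n-\Pi\|\le2(1-\delta^k)^{\lfloor n/k\rfloor}\le4(1-2\rho)^n.
\]
On the region $\mathcal R=\{y\in\mathbb C:|y|\ge1-\rho,\ |y-1|\ge\rho/2\}$, the resolvent
\[
(y-Q_0)^{-1}=\frac{\Pi}{y-1}+\sum_{n\ge0}\frac{Q_0^n-\Pi}{y^{n+1}}
\]
therefore has norm at most $6/\rho$. Also $\|Q_\xi-Q_0\|\le C|\xi|$ for $|\xi|\le1$. Hence, if $\eta=c\rho$ with $c$ small, $Q_\xi$ has no eigenvalue in $\mathcal R$ for $|\xi|<\eta$.

By continuity, $Q_\xi$ then has exactly one eigenvalue $\lambda(\xi)$, counted with multiplicity, in the disc $|y-1|<\rho/2$. All others have modulus below $1-\rho$. Being simple, $\lambda(\xi)$ is holomorphic in $\xi$, and for real $\xi$ it equals $e^{p(t+\xi)-p(t)}$. The same holds for $G'$. Since $p=p'$, the identity theorem gives $\lambda=\lambda'$ on the complex ball $|\xi|<\eta$. The leading eigenvalues cancel, so for $|\theta|<\eta$ the left side of \eqref{eq:fourier} is at most $C(1-\rho)^n$.

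\emph{Large frequencies.} If $|\theta|\ge\eta$, choose $l$ with $|\theta_l|\ge\eta/d$. The two paths in (F3) give
\[
\|Q_{\mathrm i\theta}^k\|\le1-\delta^k\big(2-|1+e^{\mathrm i\theta_l}|\big)\le1-c\,\delta^k\eta^2,
\]
and likewise for $G'$. By Lemma~\ref{lem:delta}, $\delta$, $\rho$ and $\eta$ are all at least $1/M$. So both spectral radii are at most $e^{-1/M}$, and \eqref{eq:fourier} follows in both ranges.

Finally, $\tr Q^n_{\mathrm i\theta}=\sum_wT(n,w)e^{t\cdot w-np(t)}e^{\mathrm i\theta\cdot w}$ by \eqref{eq:closed}. Fourier inversion bounds each term of the sum in the statement by $Ce^{-n/M}$, and at most $Cn^d$ terms are nonzero.
\end{proof}

\begin{prop}\label{prop:corr}
There are series $R,R'$ with nonnegative integer coefficients and constant term $1$ such that $RZ=R'Z'$. Moreover, there is a constant $C_0>0$ such that, with $\eps(t)=e^{-C_0\nt}$,
\begin{equation}\label{eq:thin}
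R(n,w),\ R'(n,w)\ \le\ \exp\big(C_0\nt+n\,(p(t)-\eps(t))-t\cdot w\big)\qquad\text{for all }n,w,t.
\end{equation}
\end{prop}

\begin{proof}
Call a nonempty closed path \emph{bad} if it avoids $o$ or is a proper power of a closed path. Let $B(n,w)$ count the bad paths, and let $O(n,w)$ count the rotation classes of the others, so that $T=nO+B$. These classes correspond to Lyndon words in the alphabet of letters. Unique factorization into Lyndon words \cite{Lothaire} gives
\[
Z=\prod_{n\ge1,\,w}(1-z^nx^w)^{-O(n,w)}.
\]
Define
\[
R=\prod_{n\ge1,\,w}(1-z^nx^w)^{-(O'-O)_+(n,w)},\qquad
R'=\prod_{n\ge1,\,w}(1-z^nx^w)^{-(O-O')_+(n,w)}.
\]
Both $RZ$ and $R'Z'$ are the product with exponents $-\max(O,O')$, so they are equal. By symmetry it suffices to bound $R$.

We first estimate the bad paths of length $n$. Those avoiding $o$ have total $P_t$-probability at most $|\cV|(1-\delta_t^k)^{\lfloor n/k\rfloor}$. A closed path $\gamma$ splits into at least $|\gamma|/|\cV|$ simple cycles, so $P_t(\gamma)\le(1-\delta_t)^{|\gamma|/|\cV|}$ by (F2). If $\gamma^j$ has length $n$ and $j\ge2$, then
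\[
P_t(\gamma^j)\le P_t(\gamma)\,(1-\delta_t)^{n/(2|\cV|)}.
\]
The closed paths of any fixed length have total probability at most $|\cV|$. Summing over $\gamma$ and $j$ and using \eqref{eq:closed}, we get
\begin{equation}\label{eq:bad}
\sum_w(B+B')(n,w)\,e^{t\cdot w-np(t)}\le Cn\,e^{-n/M}.
\end{equation}

The series $S=\log R$ has nonnegative coefficients, given by
\[
nS(n,w)=\sum_{j\mid(n,w)}\frac nj\,(O'-O)_+\Big(\frac nj,\frac wj\Big).
\]
Replacing $(O'-O)_+$ by $O'$ shows that this sum is at most $T'(n,w)$, and that its terms with $j\ge2$ add up to at most $B'(n,w)$. The term $j=1$ is at most $(|T-T'|+B)(n,w)$. Lemma~\ref{lem:trace} and \eqref{eq:bad} now give
\[
\sum_wS(n,w)\,e^{t\cdot w-np(t)}\le C\min\Big(\frac1n,\ n^de^{-n/M}\Big).
\]
Fix this $M$ and evaluate at $x_l=e^{t_l}$ and $z=\exp(M^{-2}-p(t))$. For $n>M^2$ we have $n/M-n/M^2\ge\sqrt n/2$. Therefore
\[
S\le C\sum_{n\le M^2}\frac1n+C\sum_{n>M^2}n^de^{-\sqrt n/2}\le C(1+\log M)\le C\nt .
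\]
So $R\le e^{C\nt}$ at this point. Each term of $R$ obeys the same bound, which gives \eqref{eq:thin} for $C_0$ large enough.
\end{proof}

The harmonic sum in the last display is what makes the argument work. The spectral gap may be as small as $1/M$, yet the correction costs only a power of $M$.

\subsection{Choice of the kernel and construction of markers}

The next lemma turns a bound valid for every $t$ into a supply of loops. The kernel is chosen after the degree $(n,w)$ is given.

\begin{Lemma}\label{lem:types}
Let $G$ be any admissible graph, with pressure $p$ and loop enumerator $Z$. For every $K>0$ there is $\kappa\in\Z^{1+d}$ with the following property. If $n\ge0$, $w\in\Z^d$ and $y\ge1$ satisfy
\[
y\le\exp\big(K\nt+np(t)-t\cdot w\big)\qquad\text{for all }t\in\R^d,
\]
then $Z\big((n,w)+\kappa\big)\ge y\,(n+1)^{-|\cE|}$.
\end{Lemma}

\begin{proof}
The function $\Phi(t)=np(t)-t\cdot w+(K+1)|t|$ is at least $|t|-K+\log y$, so it has a minimizer $t$. The first-order conditions give
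\begin{equation}\label{eq:foc}
\|w-n\nabla p(t)\|_\infty\le K+1,\qquad t\cdot\big(w-n\nabla p(t)\big)=(K+1)|t|.
\end{equation}
By \eqref{eq:flow}, $\Phi(t)=nH_t$. Hence $y\le e^{K+nH_t}$.

Write the stationary flow as $\nu_t=\sum_\gamma\alpha_\gamma\mathbf 1_\gamma$, where $\gamma$ runs over all simple cycles and $\alpha_\gamma\ge0$. Put
\[
m=\sum_\gamma\big(\lfloor n\alpha_\gamma\rfloor+2\big)\mathbf 1_\gamma .
\]
This is an integer circulation with $n\nu_t(e)+1\le m(e)\le n\nu_t(e)+C$ on every edge.

We count the loops that use each edge $e$ exactly $m(e)$ times. Fix a spanning tree directed towards $o$. At each vertex, list the outgoing edges with multiplicities $m$ in any order, except that at vertices other than $o$ the last entry must be the tree edge. By the last-exit construction of Euler circuits \cite{BEST}, the walk from $o$ that follows these lists exhausts them and ends at $o$. Different lists give different loops.

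Let $\tilde m\ge n\nu_t$ be $m$ minus the indicator of the tree. The number of choices is a product of multinomial coefficients. By the standard bound for type classes \cite{CT}, it is at least
\[
(n+C)^{-|\cE|}e^{h(\tilde m)},\qquad\text{where}\quad h(v)=\sum_{i\in\cV}\ \sum_{e\text{ from }i}v(e)\log\frac{\sum_{f\text{ from }i}v(f)}{v(e)}.
\]
The function $h$ is nondecreasing in each coordinate, and $h(n\nu_t)=nH_t$. We have thus found at least $c_K\,y\,(n+1)^{-|\cE|}$ loops, where $c_K>0$ depends only on $G$ and $K$. By \eqref{eq:flow} and \eqref{eq:foc}, their common degree is $(n,w)+b$, where $b$ lies in a finite set $\mathcal B$ depending only on $G$ and $K$.

By (F1), write $-b=s_b-\tilde s_b$ with $s_b,\tilde s_b\in\Sigma$, and set $\kappa_0=\sum_{b\in\mathcal B}\tilde s_b$. Then $\kappa_0-b\in\Sigma$ for all $b\in\mathcal B$. Choose $j$ with $2^jc_K\ge1$ and let $\kappa=\kappa_0+j\deg(\la\lb)$. To each loop found above, append a fixed loop of degree $\kappa_0-b$ and then any word in $\{\la\lb,\lb\la\}^j$. This gives enough distinct loops of degree $(n,w)+\kappa$.
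\end{proof}

Markers must be recognizable inside a path. We therefore reserve two words as brackets, at a cost in pressure smaller than the slack in \eqref{eq:thin}.

\begin{defi}
A set $\cM$ of nonempty loops is non-overlapping if, in every path, distinct occurrences of members of $\cM$ occupy disjoint sets of edge positions. A path is $\cM$-free if it contains no such occurrence.
\end{defi}

\begin{Lemma}\label{lem:brackets}
Let $G$ be admissible and let $\eps(t)=e^{-C_0\nt}$. There are a non-overlapping pair $\{V_1,V_2\}$ of distinct loops and an admissible graph $\hat G$ such that:
\begin{enumerate}[label=(\roman*)]
\item the loops of $\hat G$ inject into the $\{V_1,V_2\}$-free loops of $G$, preserving degree;
\item the pressure of $\hat G$ satisfies $p(t)-\eps(t)/2\le\hat p(t)\le p(t)$ for all $t$.
\end{enumerate}
\end{Lemma}

\begin{proof}
Fix a loop that uses every edge, and let $D$ be its $j$-th power, with $j$ large. Then $P_t(D)\le\delta_t^j$. Constants in this proof do not depend on $j$. Let $r$ be the number of letters of $D$ plus three, and set
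\[
V_1=\la^r\,\lb\la\,D\,\la\lb,\qquad V_2=\la^r\,\lb\la\,D\,\lb\lb .
\]
Occurrences of loops begin and end at $o$, so we may argue with letters. The two words have the same number of letters, end in $\lb$, and contain $\la^r$ only as a prefix. A nonempty proper suffix of either word neither begins with $\la^r$ nor is a power of $\la$, so it is not a prefix of either word. Hence the pair is non-overlapping. In this proof, \emph{free} means $\{V_1,V_2\}$-free.

Let $q=\max(|V_1|,|V_2|)$ and $\sigma=\la^q\lb^q$, so that $q\le|\sigma|\le Cj$. No occurrence of $V_i$ can meet an occurrence of $\sigma$. Indeed, it cannot end in the part $\la^q$. If it ended in the part $\lb^q$, it would lie inside $\sigma$, which does not contain $\lb\la$. If it ended after $\sigma$, it would start in the part $\lb^q$, whereas $V_i$ starts with $\la$. Consequently $\sigma u\sigma$ is free for every free loop $u$.

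Form the graph whose vertices are the free paths of length $|\sigma|$ and whose edges are the free paths of length $|\sigma|+1$. An edge leads from its prefix to its suffix and carries the label of its last step. Let $\hat G$ be the strongly connected component of $\sigma$, with base vertex $\sigma$. A loop of $\hat G$ corresponds to a path $v$ of the same degree such that $\sigma v$ is free and ends with $\sigma$. Such a $v$ is a free loop of $G$. This proves (i), and hence $\hat p\le p$.

For every free loop $u$, including the empty one, $u\sigma$ is a loop of $\hat G$. Fix finitely many loops whose degrees generate $\Z^{1+d}$. For large $j$ they are shorter than $D$, hence free, so the degrees of loops of $\hat G$ generate $\Z^{1+d}$. Since $\sigma$ is not a power of a single edge, $\hat G$ has more than one edge. Thus $\hat G$ is admissible.

For the lower bound in (ii), write $\delta=\delta_t$ and $N=\lfloor\delta^{k-j}/2\rfloor$. For large $j$ we have $N\ge\max(k,\delta^{k-j}/4)$ for all $t$. Run $P_t$ from $o$ for $N$ steps. The path is a loop with probability at least $\delta^k$, and it contains $D$ with probability at most $N\delta^j\le\delta^k/2$. So the free loops $u$ of length $N$ satisfy
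\[
\sum_uP_t(u\sigma)\ge\tfrac12\delta^{k+|\sigma|}\ge\delta^{Cj}.
\]
A diagonal entry of a nonnegative matrix is at most its spectral radius. By \eqref{eq:closed}, the left side is therefore at most $\exp\big((N+|\sigma|)(\hat p(t)-p(t))\big)$. It follows that
\[
p(t)-\hat p(t)\le\frac{Cj\log(1/\delta)}{N}\le Cj\,\delta^{j-k-1}\le Cj\,e^{-c(j-k-1)\nt},
\]
where the last step is the upper bound of Lemma~\ref{lem:delta}. Since $\nt\ge1$, one large $j$ makes this at most $\eps(t)/2$ for every $t$.
\end{proof}

The next lemma lets us pad the markers of the two chains to a common degree.

\begin{Lemma}\label{lem:shift}
If the pressures of two admissible graphs differ by a bounded function, then their semigroups of loop degrees satisfy $\Sigma-\Sigma'=\Z^{1+d}$.
\end{Lemma}

\begin{proof}
Decomposing closed paths into simple cycles $\gamma$ gives $\lim_{s\to\infty}p(st)/s=\max_\gamma t\cdot\omega(\gamma)/|\gamma|$. This is the support function of the convex hull of the points $\omega(\gamma)/|\gamma|$. Hence the degrees of simple cycles generate the same convex cone for both graphs, and this cone has full dimension.

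Let $g$ be the sum of the degrees of all simple cycles of the second graph. It is an interior point of the cone, and $g\in\Sigma'$ by Euler's theorem. Being interior and integral, $g$ is a combination of the degrees of all simple cycles of the first graph with strictly positive rational coefficients. Any $v\in\Z^{1+d}$ is an integer combination of those degrees. For a suitable integer $N\ge1$, the vector $v+Ng$ is then a combination with strictly positive integer coefficients. Euler's theorem gives $v+Ng\in\Sigma$, while $Ng\in\Sigma'$.
\end{proof}

\begin{prop}\label{prop:markers}
There are nonempty non-overlapping sets of loops $\cM$ in $G$ and $\cM'$ in $G'$ whose enumerators $J,J'$ satisfy $JZ=J'Z'$.
\end{prop}

\begin{proof}
Take $R,R',C_0$ from Proposition~\ref{prop:corr}. Apply Lemma~\ref{lem:brackets} to $G$, and let $a$ be the number of edges of $\hat G$. For $0<\eps\le1$ we have $(n+1)^ae^{-n\eps/2}\le C_a\eps^{-a}$. Hence \eqref{eq:thin} and Lemma~\ref{lem:brackets}(ii) give a constant $K$ such that
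\[
(n+1)^aR(n,w)\le\exp\big(K\nt+n\hat p(t)-t\cdot w\big)\qquad\text{for all }n,w,t.
\]
Apply Lemma~\ref{lem:types} to $\hat G$, taking $y=(n+1)^aR(n,w)$ whenever $R(n,w)\ge1$. We obtain a single $\kappa$ such that $\hat G$ has at least $R(n,w)$ loops of degree $(n,w)+\kappa$, for all $(n,w)$. In the same way we obtain $V'_1,V'_2,\hat G'$ and $\kappa'$ for $G'$ and $R'$.

This property of $\kappa$ persists when the degree of a loop of $\hat G$ is added to it, and likewise for $\kappa'$. Since $|\hat p-\hat p'|\le1$, Lemma~\ref{lem:shift} allows us to arrange that
\[
\kappa+\deg(V_1V_2)=\kappa'+\deg(V_1'V_2')=:(n_*,w_*).
\]
For each $(n,w)$, choose exactly $R(n,w)$ loops $u$ of $G$ that are $\{V_1,V_2\}$-free and have degree $(n,w)+\kappa$. Let $\cM$ consist of all the resulting words $V_1uV_2$, and define $\cM'$ in the same way. Then $J=z^{n_*}x^{w_*}R$ and $J'=z^{n_*}x^{w_*}R'$, so $JZ=J'Z'$. Both sets are nonempty because $R$ and $R'$ have constant term $1$.

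It remains to exclude overlaps. The only occurrences of $V_1$ or $V_2$ that meet an occurrence of $V_1uV_2$ are the two displayed ones, since any other would be disjoint from them and so lie inside $u$. Suppose that two occurrences of members of $\cM$ overlap. One starts inside the other, so they share their initial $V_1$. The final $V_2$ of the shorter one then lies in the longer one, so they also share their final $V_2$. The two occurrences therefore coincide.
\end{proof}

\subsection{The isomorphism}

\begin{proof}[Proof that (a) implies (b) in Proposition~\ref{prop:main}]
Take $\cM,\cM'$ from Proposition~\ref{prop:markers} and call their members \emph{markers}. A \emph{block} is a marker followed by an $\cM$-free loop, possibly empty. Let $Y$ enumerate the $\cM$-free loops, so that $F=JY$ enumerates the blocks.

Markers do not overlap. Hence in a concatenation of blocks, the markers that occur are exactly those at the starts of the blocks. Every loop is thus uniquely an $\cM$-free loop followed by a sequence of blocks. This gives $Z=Y/(1-F)$, so $JZ=F/(1-F)$. The same holds in $G'$, and therefore
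\[
F=\frac{JZ}{1+JZ}=\frac{J'Z'}{1+J'Z'}=F'.
\]
We can thus fix a degree-preserving bijection between the blocks of $G$ and those of $G'$. Matched blocks have equal length and, by Lemma~\ref{lem:labels}, equal probability.

Let $X$ be the set of bi-infinite paths in which markers occur infinitely often in both directions, and define $X'$ likewise. Both sets have full measure. Each point of $X$ is uniquely a concatenation of blocks. Let $\phi$ replace every block by its match, in the same positions. Then $\phi:X\to X'$ is a measurable bijection that commutes with the shift.

To see that $\phi$ preserves measure, let $I$ be the event that a marker starts at time $0$. If $\mu_o$ is the stationary probability of $o$, then $\mu_P(I)=\mu_o\sum_{W\in\cM}P(W)$. Given blocks $b_{-r},\dots,b_r$, consider the event that they appear as consecutive blocks with $b_0$ starting at time $0$. It occurs exactly when their concatenation appears in that position and is followed by a marker. Its probability is therefore
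\[
\mu_P(I)\prod_{i=-r}^rP(b_i).
\]
So, conditionally on $I$, the blocks are independent with law $b\mapsto P(b)$. The same holds for $P'$. Hence $\phi$ carries $\mu_P(\cdot\mid I)$ to $\mu_{P'}(\cdot\mid I')$ and preserves return times. Kac's formula recovers each stationary measure from these data, so $\phi$ carries $\mu_P$ to $\mu_{P'}$.

Finally, fix $W\in\cM$. Any path containing $W$ infinitely often in both directions lies in $X$. In an occurrence of $WuW$, no other marker can overlap either copy of $W$. The word $Wu$ is therefore a concatenation of complete blocks that is determined by $u$, and so is its image. Thus $W$ is a magic word for $\phi$. By symmetry, any member of $\cM'$ is a magic word for $\phi^{-1}$.
\end{proof}

The construction can preserve more than probabilities. Suppose that each edge also carries a real \emph{work} $g(e)$, for instance the logarithm of the ratio of a backward kernel to $P$. Let $\beta_{P,g}(s_1,s_2)$ be the spectral radius of the matrix with entries $\sum_{e:i\to j}P(e)^{s_1}e^{s_2g(e)}$. Let $\Lambda_{P,g}\subset\Z\times\R^2$ be generated by the length, log-probability and total work of closed paths.

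\begin{prop}\label{prop:work}
If $\beta_{P,g}=\beta_{P',g'}$ and $\Lambda_{P,g}=\Lambda_{P',g'}$, then there are an isomorphism $\phi$ with magic words in both directions and a measurable function $f$ such that, with $\tau$ the shift,
\[
\sum_{q=0}^{n-1}\big[g(x_q)-g'(\phi(x)_q)\big]=f(\tau^nx)-f(x)\qquad\text{almost surely, for all }n\ge1.
\]
\end{prop}

\begin{proof}
Appendix~\ref{app}, applied to $\psi=(\log P,g)$, gives admissible labellings of equal pressure for which the degree of a closed path determines both its probability and its work. The construction above then matches blocks of equal work. Let $f(x)$ be the sum of $g(x_q)-g'(\phi(x)_q)$ over the negative positions $q$ in the block containing position $0$. The sum over a complete block vanishes, which gives the identity.
\end{proof}

\section{Discussion and Future Perspectives}
We have shown that a mixing finite-state kernel is determined, up to isomorphism with finite expected code lengths, by the growth of the moments of its Jarzynski weight and by the group that length and weight generate on closed paths. No further invariant appears between finite first moments and exponential tails. In particular, the obstructions of \cite{MarT} to bounded-to-one extensions place no additional restriction on magic word isomorphisms.

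The freedom to change the kernel was needed on both sides of the comparison. Proposition~\ref{prop:corr} bounds the correction under every escorted kernel, and Lemma~\ref{lem:types} selects one such kernel for each degree. An estimate under $P$ alone would control the probability of the unmatched paths, but would not provide the paths needed to match them.

Several questions remain. Our markers may be very long, and we have not estimated the best exponential rate of the code length. Finiteness of the graph is used both for the finite rank of $\Delta$ and in Lemma~\ref{lem:delta}. Countable state spaces and Gibbs measures with long memory would therefore need new arguments.

\begin{thebibliography}{99}
\bibitem{FO} N. A. Friedman and D. S. Ornstein. On isomorphism of weak Bernoulli transformations. \emph{Adv. Math.} 5, 1970.
\bibitem{KS} M. Keane and M. Smorodinsky. Finitary isomorphisms of irreducible Markov shifts. \emph{Israel J. Math.} 34, 1979.
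\bibitem{Parry} W. Parry. Finitary isomorphisms with finite expected code lengths. \emph{Bull. London Math. Soc.} 11, 1979.
\bibitem{Krieger} W. Krieger. On the finitary isomorphisms of Markov shifts that have finite expected coding time. \emph{Z. Wahrsch. Verw. Gebiete} 65, 1983.
\bibitem{PS} W. Parry and K. Schmidt. Natural coefficients and invariants for Markov-shifts. \emph{Invent. Math.} 76, 1984.
\bibitem{Schmidt} K. Schmidt. Invariants for finitary isomorphisms with finite expected code lengths. \emph{Invent. Math.} 76, 1984.
\bibitem{Tuncel} S. Tuncel. Conditional pressure and coding. \emph{Israel J. Math.} 39, 1981.
\bibitem{MT} R. Mouat and S. Tuncel. Constructing finitary isomorphisms with finite expected coding times. \emph{Israel J. Math.} 132, 2002.
\bibitem{Boyle} M. Boyle. Open problems in symbolic dynamics. \emph{Contemp. Math.} 469, 2008.
\bibitem{AM} R. L. Adler and B. Marcus. Topological entropy and equivalence of dynamical systems. \emph{Mem. Amer. Math. Soc.} 219, 1979.
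\bibitem{MarT} B. Marcus and S. Tuncel. The weight-per-symbol polytope and scaffolds of invariants associated with Markov chains. \emph{Ergodic Theory Dynam. Systems} 11, 1991.
\bibitem{Carbone} D. Carbone. Jarzynski reweighting and sampling dynamics for training energy-based models: theoretical analysis of different transition kernels. arXiv preprint, 2025.
\bibitem{Gomez} R. G\'omez. Positive K-theory for finitary isomorphisms of Markov chains. \emph{Ergodic Theory Dynam. Systems} 23, 2003.
\bibitem{BBG} M. Boyle, J. Buzzi and R. G\'omez. Almost isomorphism for countable state Markov shifts. \emph{J. Reine Angew. Math.} 592, 2006.
\bibitem{MarT0} B. Marcus and S. Tuncel. Entropy at a weight-per-symbol and embeddings of Markov chains. \emph{Invent. Math.} 102, 1990.
\bibitem{GO} L. J. Guibas and A. M. Odlyzko. String overlaps, pattern matching, and nontransitive games. \emph{J. Combin. Theory Ser. A} 30, 1981.
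\bibitem{Jar} C. Jarzynski. Nonequilibrium equality for free energy differences. \emph{Phys. Rev. Lett.} 78, 1997.
\bibitem{VJ} S. Vaikuntanathan and C. Jarzynski. Escorted free energy simulations: improving convergence by reducing dissipation. \emph{Phys. Rev. Lett.} 100, 2008.
\bibitem{CHCV} D. Carbone, M. Hua, S. Coste and E. Vanden-Eijnden. Efficient training of energy-based models using Jarzynski equality. \emph{Advances in Neural Information Processing Systems} 36, 2023.
\bibitem{Miller} H. D. Miller. A convexity property in the theory of random variables defined on a finite Markov chain. \emph{Ann. Math. Statist.} 32, 1961.
\bibitem{Nagaev} S. V. Nagaev. Some limit theorems for stationary Markov chains. \emph{Theory Probab. Appl.} 2, 1957.
\bibitem{Lothaire} M. Lothaire. \emph{Combinatorics on Words}, Chapter 5. Addison-Wesley, 1983.
\bibitem{BEST} T. van Aardenne-Ehrenfest and N. G. de Bruijn. Circuits and trees in oriented linear graphs. \emph{Simon Stevin} 28, 1951.
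\bibitem{CT} T. M. Cover and J. A. Thomas. \emph{Elements of Information Theory}, 2nd edition, Section 11.1. Wiley, 2006.
\end{thebibliography}

\appendix
\section{From real weights to integer labels}\label{app}

We prove Lemma~\ref{lem:labels} for vector-valued edge functions $\psi:\cE\to\R^m$ and $\psi':\cE'\to\R^m$. The lemma itself is the case $\psi=\log P$. We make two assumptions. First, the pairs $(|\gamma|,\psi(\gamma))$ with $\gamma$ closed generate the same group $\Lambda$ for both graphs. Second, for every $s\in\R^m$, the matrices with entries $\sum_{e:i\to j}e^{s\cdot\psi(e)}$ have the same spectral radius $\beta(s)$ for both graphs.

\paragraph{The labels.}
The group $\Lambda$ is generated by the simple cycles, is torsion-free, and projects onto $\Z$ by aperiodicity. It therefore has a basis $(1,y_0),(0,y_1),\dots,(0,y_d)$. For each closed path $\gamma$ there is a unique $w(\gamma)\in\Z^d$ such that
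\begin{equation}\label{eq:coords}
\psi(\gamma)=|\gamma|\,y_0+\sum_{l=1}^dw_l(\gamma)\,y_l .
\end{equation}
In a strongly connected graph, closed paths generate the group of integer circulations, so $w$ defines a homomorphism on that group. The group is the kernel of the boundary map $\Z^{\cE}\to\Z^{\cV}$, hence a direct summand of $\Z^{\cE}$. Thus $w$ extends to $\Z^{\cE}$, which gives labels $\omega$ with $\omega(\gamma)=w(\gamma)$ on closed paths.

Do the same for $G'$, using the same basis. Both labellings are admissible. By \eqref{eq:coords}, closed paths of equal degree have $\psi(\gamma)=\psi'(\gamma')$.

\paragraph{Equality of the pressures.}
Put $t(s)=(s\cdot y_1,\dots,s\cdot y_d)$. The spectral radius of a primitive matrix $L$ is $\lim_n(\tr L^n)^{1/n}$, so \eqref{eq:coords} gives
\[
p(t(s))=\log\beta(s)-s\cdot y_0=p'(t(s)).
\]
The characteristic polynomial of $L(t)$ is monic, and its coefficients are Laurent polynomials in the variables $x_l=e^{t_l}$. Factor it into monic irreducible polynomials over $\mathbb Q(x_1,\dots,x_d)$. By Gauss's lemma, the factors again have Laurent polynomial coefficients. Since $p$ is real-analytic, one factor $\chi$ vanishes at $e^{p(t)}$ for all $t\in\R^d$. Choose $\chi'$ in the same way for $G'$.

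The resultant of $\chi$ and $\chi'$ is a Laurent polynomial in $x$ that vanishes at $t=t(s)$ for all $s$. At these points the monomial $x^w$ equals $\exp(s\cdot\sum_lw_ly_l)$. The vectors $\sum_lw_ly_l$ are distinct for distinct $w$, so these functions of $s$ are linearly independent. The resultant is therefore zero, and irreducibility gives $\chi=\chi'$.

Hence $e^{p'(t)}$ is an eigenvalue of $L(t)$ for every $t$, which gives $p'\le p$. By symmetry, $p=p'$. \qed

\end{document}
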